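# DENOISER-FREE PERTURBATION LEARNING: MINIMAX POSTERIOR CONTRACTION FOR BAYESIAN NONPARAMETRIC DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian nonparametric diffusion models learn their perturbation law through a generalized posterior built from a corrected denoising score matching (DSM) loss. This posterior is known to concentrate on the best laws if the score risk of every candidate is estimated accurately, which is ensured by assuming a consistent auxiliary denoiser. However, that assumption amounts to having already learned the score, and it yields no explicit rate. We replace the denoiser by a local correction computed from held-out data. The resulting posterior concentrates for every data distribution, provided that the DSM losses are uniformly integrable and the scales are bounded below. We then prove a finite-sample contraction rate for arbitrary learners and priors, together with a minimax lower bound. The two match up to constants, simultaneously in the sample size, the effective size of the data support, the optimal risk, and the confidence level. The posterior finds the best law even in regimes where no criterion can estimate the candidate risks consistently.

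## 1 INTRODUCTION

A score-based diffusion model is trained by corrupting data and regressing on the score of the corruption kernel (Vincent, 2011; Song et al., 2021). In *Bayesian Nonparametric Diffusion Models* (Anonymous, 2027; hereafter BNDM), the noise scale is drawn from a law $G$ that is itself learned. Candidate laws cannot be ranked by DSM loss, because that loss exceeds the score risk by an irreducible term $\mathcal C_\tau(G)$. Raju & Zhang (2026) identify the same obstruction. BNDM estimates $\mathcal C_\tau(G)$ with an auxiliary denoiser and subtracts it. Its main result, Theorem 3.3, states that the resulting generalized posterior concentrates on the optimal laws if the uniform error of this criterion is negligible relative to the risk gap.

However, the bias of that criterion is exactly minus the excess risk of the auxiliary denoiser (BNDM, equation 7). Since denoising and score estimation are equivalent, the guarantee needs a second score model whose error is negligible relative to the differences being measured. Estimating $\mathcal C_\tau(G)$ directly is a form of Gaussian-smoothed entropy estimation (Goldfeld et al., 2020). That route also requires all the candidate risks to be estimable, which we show is more than selection needs.

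The closest sharp results concern distributions on $N$ symbols. Testing the equality of two such distributions at Hellinger distance $\epsilon$ takes $\Theta(\min\{N^{3/4}\epsilon^{-2},N^{2/3}\epsilon^{-8/3}\})$ samples, whereas tolerant versions need $\Omega(N/\log N)$ (Diakonikolas & Kane, 2016; Daskalakis et al., 2018). For total variation, Canonne et al. (2022) determine the intermediate regimes up to a logarithm. These results anticipate the extremes of our rate. They do not cover overlapping Gaussian kernels, arbitrary learned vector fields, or posteriors over infinitely many candidates.

Our construction uses held-out observations to sample exactly from the law of the clean data given a noisy state. Two such samples give an unbiased estimate of the squared score error at that state. States with too few samples cause a downward bias, but this bias is bounded in terms of the part of the risk that remains visible. Poor candidates can therefore be rejected without estimating their risks.

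Several tools are adapted from earlier work. The local statistic extends the collision statistic of Chan et al. (2014), with alternating weights in the spirit of Orlitsky et al. (2016). Its analysis uses a Poisson form of the inequality of Finner (1992) and the usual exponential-moment treatment of Gibbs posteriors (Catoni, 2007). The lower bound combines moment matching (Wu & Yang, 2016; Canonne et al., 2022) with the device of hiding light symbols among heavy ones (Diakonikolas & Kane, 2016).

This paper makes three contributions. (1) We obtain posterior concentration without a consistent denoiser and without uniform laws of large numbers. (2) We determine the minimax contraction rate, including its logarithmic factor. (3) We exhibit problems on which our posterior concentrates although no criterion can satisfy the estimation hypothesis of BNDM.

## 2 Denoiser-Free Perturbation Learning

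### 2.1 Latent-Scale Diffusion and Score Risk

We work in the variance-preserving model of BNDM. Fix $0<\tau<T$ and a positive continuous schedule $\beta$, and put $a_t=\exp\{-\frac12\int_0^t\beta\}$ and $v_t=1-a_t^2$. Let $\mathcal G$ be a class of laws on $(0,\infty)$. Define

$$h:=\frac12\int_\tau^T\frac{\beta(t)}{v_t}\,dt,\qquad \rho(t):=\frac{\beta(t)}{2hv_t}\quad(\tau\le t\le T).$$

For $G\in\mathcal G$, draw $X_0\sim P_0$, $\mathsf T\sim\rho$, $\Lambda\sim G$ and $Z\sim\mathcal N(0,I_d)$ independently. The noisy state is

$$\mathsf Z:=(a_{\mathsf T}X_0+\sqrt{\Lambda v_{\mathsf T}}\,Z,\ \mathsf T,\ \Lambda).$$

The residual of a score model $s$ at $z=(y,t,\lambda)$ is

$$\xi_s(x,z):=\sqrt{h\lambda v_t}\,\Big(s(z)+\frac{y-a_tx}{\lambda v_t}\Big).$$

In this notation, the DSM loss and score risk of BNDM are

$$\mathcal L_{\mathrm{DSM},\tau}(G,s)=\mathbb E\|\xi_s(X_0,\mathsf Z)\|^2,\qquad \mathcal R_{\mathrm{score},\tau}(G,s)=\mathbb E\big\|\mathbb E[\xi_s(X_0,\mathsf Z)\mid\mathsf Z]\big\|^2 .$$

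The data consist of $K$ folds of $n$ independent draws from $P_0$, so that $n$ denotes the fold size. An arbitrary learner returns $\widehat s_G^{(-k)}$ from the $m=(K-1)n$ observations outside fold $k$. All maps are assumed jointly measurable. The realized and expected risks are

$$R(G):=\frac1K\sum_{k=1}^K\mathcal R_{\mathrm{score},\tau}\big(G,\widehat s_G^{(-k)}\big),\qquad \mathfrak R_m(G):=\mathbb E R(G).$$

### 2.2 Locally Corrected Score Risk

Let $S$ be a known closed set containing the support of $P_0$. The choice $S=\mathbb R^d$ is always allowed. With $q_t^\lambda(\cdot\mid x)$ the density of $\mathcal N(a_tx,\lambda v_tI_d)$, define

$$\bar q(z):=\sup_{x\in S}q_t^\lambda(y\mid x),\qquad \pi(x,z):=\frac{q_t^\lambda(y\mid x)}{\bar q(z)},\qquad \mu_G(dz):=\bar q(z)\,dy\,\rho(t)dt\,G(d\lambda).$$

For every $x\in S$,

$$0<\pi(x,z)\le1,\qquad \int\pi(x,z)\,\mu_G(dz)=1. \tag{1}$$

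An observation $X_i$ retained with probability $\pi(X_i,z)$ has the law of $X_0$ given $\mathsf Z=z$.

Fix a clipping level $B>0$ and a parameter $L\ge1$. Set $w_0:=0$ and

$$w_j:=j-2(-4L)^{j-1}\frac{j!}{(2j)!}\quad(j\ge1),$$

so that $w_1=0$. Draw $M\sim\mathrm{Poisson}(n/2)$ independently of the data and the training, and use the first $M\wedge n$ observations of each fold.

In fold $k$, let $\bar\xi_i$ be the projection of $\xi_{\widehat s_G^{(-k)}}(X_i,z)$ onto the ball of radius $B$. For an index set $I$ of size $j\ge2$, define

$$U_z(I):=\frac{w_j}{j(j-1)}\sum_{i\ne i'\in I}\langle\bar\xi_i,\bar\xi_{i'}\rangle,$$

and put $U_z(I):=0$ if $j\le1$. Apart from the weight $w_j$, this is the average clipped DSM loss over $I$ minus the sample variance of the residuals.

Let $I_z$ contain each index $i$ independently with probability $\pi(X_i,z)$. Our criterion is

$$\widehat V(G):=\frac1K\sum_{k=1}^K\widehat V_k(G),\qquad \widehat V_k(G):=\frac2n\int\mathbb E_{I_z}\big[U_z(I_z)\big]\,\mu_G(dz).$$

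The integral has an unbiased Monte Carlo estimate. For each $i$, draw $z$ by corrupting $X_i$, form $I$ from $i$ and the other retained indices, and add up the values $U_z(I)/|I|$.

### 2.3 The Generalized Posterior

Given any prior $\Pi_0$ on $\mathcal G$ and a learning rate $\kappa>0$, set

$$\Pi_n(dG)\propto\exp\{-\kappa\widehat V(G)\}\,\Pi_0(dG).$$

We compare it with the best risk that has prior mass at least $e^{-u}$:

$$R_u:=\min\{a:\Pi_0(R\le a)\ge e^{-u}\}.$$

For a uniform prior on at most $e^u$ laws, $R_u=\min_G R(G)$. For any prior, including the normalized Dirichlet process of BNDM, $R_u\le\inf_GR(G)+\epsilon$ whenever the $\epsilon$-optimal laws have mass at least $e^{-u}$.

## 3 Theoretical Guarantees

We begin with a qualitative result for all data distributions. We then give the contraction rate, transfer both results to the target of BNDM, and prove optimality. The only condition on the learner concerns the tail of its loss,

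$$\mathsf t_n(B):=\sup\ \mathbb E\big[\|\xi_s(X_0,\mathsf Z)\|^2\,\mathbf 1\{\|\xi_s(X_0,\mathsf Z)\|>B\}\big].$$

The supremum runs over $G\in\mathcal G$ and all models $s$ that the learner can return under $G$.

### 3.1 Concentration for Every Data Distribution

**Theorem 3.1 (Denoiser-free concentration).** *Let $P_0$ be any distribution on $\mathbb R^d$. Suppose that all laws in $\mathcal G$ are supported in $[\underline\lambda,\infty)$ for some $\underline\lambda>0$, and that $\sup_n\mathsf t_n(B)\to0$ as $B\to\infty$. Take $S=\mathbb R^d$, $L=1$, $B_n\to\infty$ and $\kappa_nB_n^4=o(n)$. If $u_n\to\infty$ and $u_n=o(\kappa_n)$, then for every $\epsilon>0$,*

$$\Pi_n\big(R>R_{u_n}+\epsilon\big)\xrightarrow{\mathbb P}0.$$

The learner need not be consistent, and neither $\mathcal G$ nor the score class is subject to a complexity condition. Appendices A and B contain the proof.

### 3.2 Finite-Sample Contraction

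Rates require a measure of how many states the noise can resolve.

**Assumption 3.2 (Loss level and effective size).** *The numbers $B$, $N$ and $1\le u\le n\wedge N$ satisfy $\mathsf t_n(B)\le B^2u/n$. For every $G\in\mathcal G$, there is a set $\Omega$ with $\mu_G(\Omega)\le N$ and $\mathbb P(\mathsf Z\notin\Omega)\le u/n$.*

If the noise prediction $\sqrt{\lambda v_t}\,s$ has norm at most $B_0$, the first condition holds with $B=C\sqrt h\,(B_0+\sqrt d+\sqrt{\log n})$. For the second, write $\underline\sigma=\sqrt{\underline\lambda v_\tau}/a_\tau$ when the scales are bounded below by $\underline\lambda$. The following choices are valid.

- If $S$ is finite, take $N=|S|$.
- If $S$ is a $d'$-dimensional cube of side $\ell$, take $N=(1+\ell/\underline\sigma)^{d'}$, whatever the ambient dimension.
- If $S=\mathbb R^d$ and the data lie in an unknown cube of side $\ell$, take $N=(\ell/\underline\sigma+2\sqrt{\log(2dn)})^d$.

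Any larger $N$ is also valid. The envelope integral behind the second example also appears in the two-sample tests of English et al. (2026).

For $0<r\le1$, define

$$\zeta:=\frac{\sqrt{u(n\wedge N)}}n,\qquad \varrho:=\min\Big\{r+\zeta,\frac Nn\Big\},\qquad L_\star:=1+\frac14\log\frac\varrho\zeta,$$

and

$$\boxed{\ \psi:=\sqrt{\frac{ru}n}+\min\bigg\{1,\ \frac N{nL_\star},\ \sqrt{\frac{N(r+\zeta)}{nL_\star}}\bigg\}.\ }$$

Note that $u/n\le\zeta\le\varrho$. The next theorem is our main result. In it, $R$, $R_u$ and $\widehat V$ are measured in units of $B^2$.

**Theorem 3.3 (Posterior contraction).** *There are universal constants $c_0,C>0$ such that the following statements hold under Assumption 3.2, for every learner and prior.*

*(a) Let $L\ge1$ and $0<\kappa\le c_0ne^{-2L}$, and put*

$$b:=\frac N{nL},\qquad \mathcal E:=\frac u\kappa+\frac{\kappa R_u}n+\frac{\kappa e^{4L}(n\wedge N)}{n^2}.$$

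*With probability at least $1-3e^{-u}$,*

$$\Pi_n\Big(R>R_u+C\mathcal E+C\min\big\{1,b,\sqrt{b(R_u+\mathcal E)}\big\}\Big)\le e^{-u}.$$

*(b) Take $L=L_\star$ and $\kappa=c_0u/(\sqrt{ru/n}+e^{2L}\zeta)$. Then*

$$\mathbb E\big[\Pi_n(R>R_u+C\psi)\,\mathbf 1\{R_u\le r\}\big]\le4e^{-u}.$$

The benchmark $R_u$ has leading constant one. For fixed $u$ and $2\le N\le n$, the rate has two extremes:

$$\psi\asymp\frac{N^{3/4}}n\quad\text{if }r\le\frac{\sqrt N}n,\qquad\qquad \psi\asymp\sqrt{\frac rn}+\frac N{n\log N}\quad\text{if }r\ge\frac Nn.$$

Thus the presence of an accurate candidate makes selection polynomially easier. The proof is in Appendix B.

### 3.3 Algorithm-Dependent Risk

BNDM states its conclusion for the expected risk. Let $\mathcal G_m^\star$ be the minimizer set of $\mathfrak R_m$ and $\mathfrak R_m^\star$ its minimum. Let $\Delta_{n,\varepsilon}>0$ be the infimum of $\mathfrak R_m-\mathfrak R_m^\star$ over laws at distance at least $\varepsilon$ from $\mathcal G_m^\star$. To pass from realized to expected risk, we keep BNDM's conditions on prior mass and on the fluctuations of training.

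**Corollary 3.4 (Concentration on the finite-resource optimum).** *Suppose that $\gamma_n:=\sup_G|R(G)-\mathfrak R_m(G)|=o_{\mathbb P}(\Delta_{n,\varepsilon})$. Suppose also that $\Pi_0(\mathfrak R_m\le\mathfrak R_m^\star+\epsilon_n)\ge e^{-u_n}$, where $\epsilon_n=o(\Delta_{n,\varepsilon})$ and $u_n\to\infty$. Then*

$$\Pi_n\big(\mathrm{dist}(G,\mathcal G_m^\star)\ge\varepsilon\big)\xrightarrow{\mathbb P}0$$

*in either of the following cases:*

1. *Theorem 3.1 applies and $\liminf_n\Delta_{n,\varepsilon}>0$.*
2. *Theorem 3.3(b) applies and, in its units, $\mathbb P(R_{u_n}\le r)\to1$ and $\psi=o(\Delta_{n,\varepsilon})$.*

*Proof.* We have $R_{u_n}\le\mathfrak R_m^\star+\epsilon_n+\gamma_n$. Every law at distance at least $\varepsilon$ therefore satisfies $R(G)\ge R_{u_n}+\Delta_{n,\varepsilon}-\epsilon_n-2\gamma_n$. Apply the relevant theorem. □

### 3.4 Minimax Optimality

The lower bound already holds for two candidate laws and a learner that always returns the same model. In that case $R=\mathfrak R_m$.

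Fix $N\ge5$, $1\le u\le n\wedge N$ and $0<r\le1$. Call a pair $(G_0,G_1)$ of mean-one laws *$\Delta$-hard at level $B$* if there are a set $S$ of at most $N$ points, a fixed score model, and a family $\mathcal P$ of distributions on $S$ with two properties.

- Every $P_0\in\mathcal P$ satisfies Assumption 3.2, $\min_iR(G_i)\le r$, and $|R(G_0)-R(G_1)|\ge\Delta$.
- Every probability measure $\widehat\Pi$ on $\{G_0,G_1\}$ computed from all $Kn$ observations satisfies
$$\sup_{P_0\in\mathcal P}\mathbb E\,\widehat\Pi(\text{the law with larger risk})\ge\tfrac18e^{-u/2}.$$

**Theorem 3.5 (Matching lower bound).**

*(a) There are $B\ge1$ and $c>0$, depending only on the schedule, $\tau$, $T$ and $K$, with the following property. For all $(n,N,r,u)$ as above, some two-atom law $G_1$ makes $(\delta_1,G_1)$ $c\psi$-hard at level $B$.*

*(b) Every pair of distinct mean-one laws with compact supports in $(0,\infty)$ is $c\min\{r,\psi\}$-hard at level $B$ for all such $(n,N,r,u)$, where $B$ and $c$ may also depend on the pair.*

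For $u\ge7$ we have $\frac18e^{-u/2}>4e^{-u}$. Hence no procedure improves the radius in Theorem 3.3(b) by more than a constant factor. When $\psi\le r$, this is so for every fixed pair covered by (b).

The same construction separates selection from estimation.

**Theorem 3.6 (Concentration without estimability).** *Suppose that $n\log n\le N=o(n^{3/2})$. There are $c>0$ and, for all large $n$, two laws, a fixed score model, and a family $\mathcal P_n$ of distributions on a known set of at most $N$ points such that:*

1. *$R(G_0)\le n^{-1/2}$ and $c\le R(G_1)\le1/c$ throughout $\mathcal P_n$.*
2. *Every estimator $\widehat R$ satisfies $\sup_{\mathcal P_n}\mathbb P(|\widehat R-R(G_1)|\ge c)\ge1/10$.*
3. *With the uniform prior and suitable tuning, $\sup_{\mathcal P_n}\mathbb E\,\Pi_n(\{G_1\})\to0$.*

On these families, no choice of denoiser or criterion can guarantee the estimation hypothesis of Theorem 3.3 in BNDM. Both lower bounds are proved in Appendix C.

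## 4 Discussion

Learning the perturbation law does not require learning the irreducible DSM variance. Its statistical cost is governed by the effective size of the support and the risk of the best candidates.

Three limitations remain. First, the optimal tuning uses $N$, $r$ and $u$, although Theorem 3.3(a) covers other tunings. Second, $N$ can be exponential in the dimension of the support. Theorem 3.5 shows that the dependence on $N$ is unavoidable in the worst case, but a denoiser that exploits further structure may do better on a particular problem. Third, the law $G_1$ in Theorem 3.5(a) has widely separated scales that depend on the parameters. We have not determined the optimal rate for a fixed compact scale range when $r\ll\psi$. Our results are theoretical, and we report no experiments.

## REFERENCES

Anonymous. Bayesian nonparametric diffusion models. Under review at ICLR, 2027.

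C. Canonne, A. Jain, G. Kamath, and J. Li. The price of tolerance in distribution testing. *COLT*, 2022.

O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

C. Daskalakis, G. Kamath, and J. Wright. Which distribution distances are sublinearly testable? *SODA*, 2018.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

E. English, K. Fukumizu, and T. Suzuki. Two-sample testing via generative processes. arXiv:2610.08277, 2026.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 1992.

Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 2020.

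A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

A. Raju and K. Zhang. The loss floor of denoising score matching: Fisher geometry from Schrödinger bridges. arXiv:2608.23916, 2026.

Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

P. Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 2011.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

## A Bias and Fluctuations of the Criterion

Dividing the residuals by $B$, we take $B=1$ in this appendix. Write $A:=e^{2L}$. In Appendices A and B, $c$ and $C$ denote universal positive constants.

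Extend each fold by independent observations that the learner does not see, and analyze the criterion that uses the first $M$ points of each extended fold. It agrees with the actual criterion, for all $G$ at once, unless $M>n$. This exception has probability at most $(e/4)^{n/2}\le e^{-n/6}$. Conditionally on the training for fold $k$, the $M$ points of that fold form a Poisson process with intensity $(n/2)P_0$.

### A.1 The visible risk

Fix $G$ and $k$, and condition on the training. Put

$$p(z):=\mathbb E\,\pi(X_0,z),\qquad x_z:=np(z)/2,\qquad \theta(z):=\mathbb E[\bar\xi\mid\mathsf Z=z],$$

where $\bar\xi$ is the clipped residual. The law of $\mathsf Z$ is $p\,\mu_G$. By Poisson thinning, $J:=|I_z|$ is Poisson with mean $x_z$. Given $J$, the retained residuals are i.i.d. in the unit ball with mean $\theta(z)$.

For $J\sim\mathrm{Poisson}(x)$, the cosine series gives

$$\mathbb E(J-w_J)=e^{-x}\sum_{j\ge1}\frac{2(-4L)^{j-1}x^j}{(2j)!}=xF(x),\qquad F(x):=e^{-x}\,\frac{\sin^2\sqrt{Lx}}{Lx}.$$

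Hence $\mathbb EU_z(I_z)=x_z(1-F(x_z))\|\theta(z)\|^2$, and the conditional mean of $\widehat V_k$ is

$$V_k:=\int\|\theta\|^2\,(1-F(x_z))\,p\,d\mu_G.$$

Let $\bar R_k:=\int\|\theta\|^2p\,d\mu_G$, and let $V$ and $\bar R$ be the averages over folds. Since conditional expectation is a contraction in $L^2$,

$$\big|\sqrt R-\sqrt{\bar R}\big|\le\sqrt{\mathsf t_n(B)}. \tag{2}$$

We will use three elementary bounds:

$$|w_j-j|\le A,\qquad 0\le xF(x)\le x\wedge1,\qquad LxF(x)\le3(1-F(x)). \tag{3}$$

The first follows from $(2j)!/j!\ge2^jj!$, which gives $|w_j-j|\le(2L)^{j-1}/j!$. Together with (1), it also shows that the criterion is absolutely integrable. The second is immediate.

The third follows from $\sin^2y/y^2\le(1+y^2/3)^{-1}$. For $y^2\ge3/2$, this holds because $\sin^2y\le1$. For $y^2\le3/2$, multiply the Taylor bound $\sin^2y/y^2\le1-y^2/3+2y^4/45$ by $1+y^2/3$. The right side becomes $1-y^4/15+2y^6/135\le1$.

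**Lemma A.1 (The visible risk controls the bias).** *Under Assumption 3.2, with $b=N/(nL)$,*

$$0\le V\le\bar R\le V+\min\{6b,\sqrt{6bV}\}+u/n.$$

*Proof.* We have $\bar R_k-V_k=\int\|\theta\|^2pF\,d\mu_G$. The complement of $\Omega$ contributes at most $u/n$. By (3), $pF\le6(1-F)/(nL)$, so $\Omega$ contributes at most $6b$. Moreover,

$$(\|\theta\|^2pF)^2\le\frac6{nL}\,\|\theta\|^2p(1-F).$$

By Cauchy–Schwarz, the contribution of $\Omega$ is therefore also at most $\sqrt{6bV_k}$. Average over folds and use concavity. □

### A.2 Decoupling overlapping neighborhoods

The statistics $U_z$ are dependent because they share observations. By (1), however, each observation is used with total weight one. The next lemma turns this into the exponential-moment bound that independence would give.

**Lemma A.2 (Poisson form of Finner's inequality).** *Let $\eta$ be a Poisson process with finite intensity measure $\nu$. Let $\mu$ be $\sigma$-finite, and let $(D_v)$ be a jointly measurable family of sets with $\mu\{v:x\in D_v\}\le1$ for every $x$. Suppose that the jointly measurable functionals $f_v$ depend only on the points in $D_v$, vanish on the empty configuration, and change by at most a constant $a$ when a point is added. Then*

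$$\log\mathbb E\exp\int f_v(\eta)\,\mu(dv)\le\int\log\mathbb Ee^{f_v(\eta)}\,\mu(dv).$$

*Proof.* Let $\eta_t$ have intensity $t\nu$. For a finite configuration $\omega$, define

$$g_v(t,\omega):=\mathbb Ee^{f_v(\omega+\eta_{1-t})},\qquad H(t,\omega):=\exp\int\log g_v(t,\omega)\,\mu(dv).$$

The ratio $h_v(x):=g_v(t,\omega+\delta_x)/g_v(t,\omega)$ lies in $[e^{-a},e^a]$ and equals one outside $D_v$. Differentiating the Poisson series gives $\partial_t\log g_v=-\int(h_v-1)\,d\nu$.

Since $\int\nu(D_v)\mu(dv)$ is at most the total mass of $\nu$, both $H$ and $|\partial_tH|$ are bounded by a constant multiple of $e^{a|\omega|}$. We may therefore differentiate term by term again:

$$\frac d{dt}\mathbb EH(t,\eta_t)=\mathbb E\bigg[H(t,\eta_t)\int\Big\{e^{\int\log h_v(x)\,\mu(dv)}-1-\int(h_v(x)-1)\,\mu(dv)\Big\}\nu(dx)\bigg].$$

For fixed $x$, restrict $\mu$ to $\{v:x\in D_v\}$ and complete it to a probability measure by an atom on which $h=1$. Jensen's inequality shows that the expression in braces is nonpositive. Comparing $t=1$ with $t=0$ proves the lemma. □

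### A.3 Exponential moments

**Lemma A.3 (Fluctuations).** *There are universal $c_0,C_1>0$ such that, for $0<\kappa\le c_0n/A$ and every $G$,*

$$\mathbb E\exp\{\pm\kappa(\widehat V-V)-\Gamma\}\le1,\qquad \Gamma:=C_1\kappa^2\Big(\frac Vn+\frac{A^2H}{n^2}\Big).$$

*Here $H=n$ is always valid, and $H=n\wedge N$ is valid under Assumption 3.2.*

*Proof.* Condition on the training for fold $k$.

*One state.* Fix $z$, and write $x=x_z$, $\theta=\theta(z)$ and $U=U_z(I_z)$. Set $g(\xi):=2\langle\theta,\xi\rangle-\|\theta\|^2$ and decompose

$$U=Y+W,\qquad Y:=\sum_{i\in I_z}g(\bar\xi_i).$$

The variable $Y$ is compound Poisson with jumps bounded by $3\|\theta\|$. Hence $\log\mathbb Ee^{s(Y-\mathbb EY)}\le Cs^2x\|\theta\|^2$ for $|s|\le1$.

We have $W=0$ if $J=0$, and $|W|\le3$ if $J=1$. For $J\ge2$, put $\Sigma:=\sum_i(\bar\xi_i-\theta)$. Expanding around $\theta$ gives

$$\frac1{J-1}\sum_{i\ne i'}\langle\bar\xi_i,\bar\xi_{i'}\rangle=Y+\frac{\|\Sigma\|^2-\sum_i\|\bar\xi_i-\theta\|^2}{J-1}.$$

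With (3), this yields $|W|\le A+8+2\|\Sigma\|^2/J$. Given $J$, we have $\mathbb E\|\Sigma\|\le\sqrt J$, so the bounded-differences inequality gives

$$\mathbb P\big(\|\Sigma\|\ge\sqrt J(1+t)\mid J\big)\le e^{-t^2/2}.$$

Consequently, for $|s|\le c/A$,

$$\log\mathbb Ee^{s(W-\mathbb EW)}\le\mathbb E[e^{sW}-1-sW]\le CA^2s^2\,\mathbb P(J\ge1)\le CA^2s^2(x\wedge1).$$

By (3), $x\|\theta\|^2\le\mathbb EU+(x\wedge1)$. Cauchy–Schwarz now gives, after reducing $c$,

$$\log\mathbb Ee^{s(U-\mathbb EU)}\le Cs^2\big(\mathbb EU+A^2(x\wedge1)\big),\qquad |s|\le c/A. \tag{4}$$

*All states.* Attach an independent uniform mark $\omega_i\in[0,1)$ to each observation. Index the sets

$$D_{z,o}:=\{(x,\omega):(\omega+o)\bmod1<\pi(x,z)\}$$

by $(z,o)$ with $o\in[0,1)$, under the measure $\mu_G(dz)\,do$. By (1), each marked point belongs to a family of these sets of measure one.

Let $f_{z,o}$ be $sU_z$ evaluated on the points in $D_{z,o}$. Adding a point to $j\ge2$ points changes the average inner product by at most $4/(j+1)$. By (3), $f_{z,o}$ therefore has uniformly bounded increments.

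Averaging $\iint f_{z,o}\,d\mu_G\,do$ over the marks gives $sn\widehat V_k/2$. Apply Jensen's inequality, Lemma A.2 and (4), with $s=\pm2\kappa/n$:

$$\log\mathbb Ee^{\pm\kappa(\widehat V_k-V_k)}\le C\kappa^2\Big(\frac{V_k}n+\frac{A^2}{n^2}\int(x_z\wedge1)\,d\mu_G\Big).$$

The last integral is always at most $n/2$. Under Assumption 3.2 it is also at most $N+u/2\le2N$. This proves the claim for each fold, conditionally and hence unconditionally. Convexity of the exponential extends it to the average over folds. □

## B Contraction of the Generalized Posterior

### B.1 Posterior bound

**Lemma B.1 (Posterior ratio).** *In the setting of Lemma A.3, the following holds with probability at least $1-2e^{-u}-e^{-n/6}$. For all measurable $\mathcal A,\mathcal B\subset\mathcal G$ with $\Pi_0(\mathcal A)\ge e^{-u}$,*

$$\log\Pi_n(\mathcal B)\le4u+\sup_{\mathcal A}(\kappa V+\Gamma)-\inf_{\mathcal B}(\kappa V-\Gamma).$$

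*Proof.* Put $Z_\pm:=\pm\kappa(\widehat V-V)-\Gamma$. By Fubini's theorem and Markov's inequality, with the stated probability $M\le n$ and both integrals $\int e^{Z_\pm}d\Pi_0$ are at most $e^u$. On this event,

$$\int_{\mathcal B}e^{-\kappa\widehat V}d\Pi_0\le\exp\{u-\inf_{\mathcal B}(\kappa V-\Gamma)\}.$$

Cauchy–Schwarz gives $\int_{\mathcal A}e^{-Z_+}d\Pi_0\ge\Pi_0(\mathcal A)^2e^{-u}\ge e^{-3u}$. The normalizing constant is therefore at least $\exp\{-3u-\sup_{\mathcal A}(\kappa V+\Gamma)\}$. Divide the two bounds. □

### B.2 Proof of Theorem 3.1

We use the original units. The tail condition bounds $R$ uniformly, so (2) gives $\sup_G|R-\bar R|\to0$. For every fixed $B'$, conditional Jensen's inequality gives

$$0\le\bar R-V\le\mathsf t_n(B')+B'^2\,\mathbb EF(x_{\mathsf Z}).$$

Let $\Omega:=\{z:\|y\|\le D(a_t+\sqrt{\lambda v_t})\}$. Since $\bar q=(2\pi\lambda v_t)^{-d/2}$ and $\lambda v_t\ge\underline\lambda v_\tau$, we have $\sup_G\mu_G(\Omega)<\infty$ for each $D$. By (3),

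$$\mathbb EF(x_{\mathsf Z})\le\mathbb P(\|X_0\|>D)+\mathbb P(\|Z\|>D)+2\mu_G(\Omega)/n.$$

Let $n$, $D$ and $B'$ tend to infinity in that order. This shows that $\sup_G|R-V|\to0$, uniformly over training outcomes.

Lemma A.3 applies for large $n$ with the rescaled learning rate $\kappa_nB_n^2$. It gives $\Gamma\le C\kappa_n^2B_n^4/n=o(\kappa_n)$. Use Lemma B.1 with $\mathcal A=\{R\le R_{u_n}\}$. With probability tending to one,

$$\log\Pi_n(R>R_{u_n}+\epsilon)\le4u_n-\kappa_n\epsilon+o(\kappa_n)\to-\infty.\qquad\square$$

### B.3 Proof of Theorem 3.3

*Part (a).* Reduce $c_0$ so that $c_0\le1$ and $C_1c_0\le1/2$. Then

$$u/n\le\mathcal E,\qquad 2\sqrt{R_uu/n}\le\mathcal E,\qquad \Gamma/\kappa\le\tfrac12(V-R_u)_++C_1\mathcal E.$$

By (2), $R\le4$, so the claim is trivial if $u>n/6$. Otherwise the event in Lemma B.1 has probability at least $1-3e^{-u}$.

On $\mathcal A:=\{R\le R_u\}$, inequality (2) gives $V\le\bar R\le R_u+2\mathcal E$. Hence

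$$V+\Gamma/\kappa\le R_u+(3+C_1)\mathcal E\quad\text{on }\mathcal A.$$

On $\mathcal B:=\{V>R_u+(16+4C_1)\mathcal E\}$, we have

$$V-\Gamma/\kappa\ge R_u+(8+C_1)\mathcal E.$$

Lemma B.1 yields $\log\Pi_n(\mathcal B)\le4u-5\kappa\mathcal E\le-u$.

Outside $\mathcal B$, Lemma A.1 and the bound $\bar R\le1$ give

$$\bar R\le R_u+C\Psi,\qquad \Psi:=\mathcal E+\min\{1,b,\sqrt{b(R_u+\mathcal E)}\}.$$

Finally, (2) gives $R\le\bar R+2\sqrt{\bar Ru/n}+u/n\le R_u+C\Psi$, after increasing $C$.

*Part (b).* Since $\zeta\ge u/n$, the chosen $\kappa$ is admissible. Write $\psi':=\psi-\sqrt{ru/n}$. For $L=L_\star$,

$$A\zeta=e^2\varrho\,e^{-2(L-1)}\le e^2\varrho/L\le e^2\min\{b,r+\zeta\}\le2e^2\psi'. \tag{5}$$

On $\{R_u\le r\}$, substituting $\kappa$ gives $\mathcal E\le C(\sqrt{ru/n}+A\zeta)$. By (5) and $\sqrt{ru/n}\le r+\zeta$, this is at most $C\min\{\psi,r+\zeta\}$. Thus $\Psi\le C\psi$, and taking expectations in (a) completes the proof. □

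## C Lower Bounds

We first construct Poisson experiments that are hard to distinguish and then realize them as diffusion problems. Throughout, $L=L_\star$, $b=N/(nL)$ and $H=n\wedge N$. We use the standard inequalities (Tsybakov, 2009, Section 2.4)

$$1-\mathrm{TV}(P,Q)\ge\tfrac12\Big(\int\sqrt{dP\,dQ}\Big)^2\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}. \tag{6}$$

### C.1 Two indistinguishable experiments

A *block* consists of $D:=\lfloor(N-1)/4\rfloor\ge N/9$ pairs of sites. Each pair has an intensity $x\ge0$. It is either *balanced*, with intensity $x/2$ at each site, or *one-sided*, with intensity $x$ at one site. We observe independent Poisson counts at the sites. Let $W$ be the total intensity of the one-sided pairs, and let $W^{\rm tot}$ be that of all pairs.

**Lemma C.1 (Low and high blocks).** *There are two distributions on blocks, called low and high, and a number $w\in[0,nr]$ such that the following hold with universal constants.*

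1. *Their marginal count laws $Q_0,Q_1$ satisfy $1-\mathrm{TV}(Q_0\otimes Q_1,Q_1\otimes Q_0)\ge\frac12e^{-u/2}$.*
2. *Under each distribution, outside an event of probability $3e^{-10u}$, we have $W^{\rm tot}\le Cn$ and*
$$W\le w\ \ \text{(low)},\qquad w+cn\psi\le W\le Cn(r+\psi)\ \ \text{(high)}.$$

*Proof.* **Case 1: $\psi\le1440(\sqrt{ru/n}+u/n)$.** Use a single one-sided pair, with intensity $w=nr$ in the low block and $(\sqrt{nr}+\sqrt u/2)^2$ in the high block. The Hellinger affinity of the two product laws is $e^{-u/4}$, so (6) gives claim 1. The intensities differ by $\sqrt{nru}+u/4\ge cn\psi$. The upper bounds follow from $u/n\le\zeta\le C\psi$, a consequence of (5).

In the remaining cases, $\psi\le2\psi'$ and $N/n\ge\psi'>1440u/n$.

**A common construction.** Let $\nu=\nu_+-\nu_-$ be a finitely supported signed measure on $(0,\infty)$ with total variation at most $1/2$. In the high block, generate the pairs independently as follows.

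- With probability $H/(2N)$, the pair is a *background* pair. It is balanced, with $x\sim\mathrm{Exp}(1)$.
- With sub-probability $\nu_+(dx)$, it is one-sided, on a uniformly chosen side.
- With sub-probability $\nu_-(dx)$, it is balanced.
- Otherwise $x=0$.

For the low block, exchange $\nu_+$ and $\nu_-$.

Consider one pair and the outcome $(i,j-i)$. Let $\beta_j$ be the $\mathrm{Binomial}(j,1/2)$ mass function, and put $o_j:=\frac12(\delta_0+\delta_j)$. The probabilities of this outcome under the two distributions differ by

$$d_j\,(o_j(i)-\beta_j(i)),\qquad d_j:=\int\frac{e^{-x}x^j}{j!}\,\nu(dx).$$

This difference vanishes for $j\le1$. The background makes both probabilities at least $\frac H{4N}2^{-j}\beta_j(i)$. Also, $\chi^2(o_j\|\beta_j)=2^{j-1}-1$ for $j\ge1$. In either direction, the $\chi^2$ divergence for one pair is therefore at most $\frac{2N}H\sum_{j\ge2}4^jd_j^2$.

Define

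$$\Phi(z):=\int x^2e^{(z-1)x}\,\nu(dx)=\sum_{j\ge2}j(j-1)d_jz^{j-2}.$$

Parseval's identity gives $\sum_{j\ge2}4^jd_j^2\le4\sup_{|z|=2}|\Phi(z)|^2$. Using $\mathrm{KL}\le\chi^2$ and summing over $2D\le N/2$ pairs,

$$\mathrm{KL}(Q_0\otimes Q_1\,\|\,Q_1\otimes Q_0)\le\frac{4N^2}H\sup_{|z|=2}|\Phi(z)|^2. \tag{7}$$

The background intensity $x^{\rm bg}$ of a pair satisfies $\mathbb Ee^{x^{\rm bg}/2}=1+H/(2N)$. Hence the total background intensity is at most $H/4+20u\le21n$, except with probability $e^{-10u}$.

For the other pairs, we use Chernoff's bounds. If $Y$ is a sum of independent variables in $[0,a]$, then

$$\mathbb P(Y>2\mathbb EY+10au)\le e^{-10u},\qquad \mathbb P(Y<\tfrac12\mathbb EY-10au)\le e^{-10u}. \tag{8}$$

Put $\epsilon:=1/1600$, and let $C_0$ be a large universal constant, to be fixed in Case 3.

**Case 2: $\varrho<C_0\zeta$.** Take

$$\nu:=\tfrac14\delta_{x_0},\qquad x_0:=\epsilon\min\{\sqrt{n\zeta/N},\ n/N\}\le\epsilon.$$

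Here $L$ is bounded and $\varrho\asymp\zeta$, so $Nx_0\asymp n\psi'\asymp n\psi$. The right side of (7) is at most $\epsilon^4n^2\zeta^2/H=\epsilon^4u$, which gives claim 1.

In the low block $W=0$, so take $w=0$. In the high block, (8) gives $W\ge x_0(D/8-10u)\ge Dx_0/16$. In both blocks the non-background intensity is at most $Dx_0$. This gives claim 2.

**Case 3: $\varrho\ge C_0\zeta$.** Let $k:=\lceil4L\rceil\le5L$, and set

$$x_i:=\frac{i^2}{10k}\quad(1\le i\le k),\qquad x_0:=\epsilon\min\Big\{\frac1L,\sqrt{\frac{nr}{NL}},\frac nN\Big\}.$$

Then $x_0\le x_1/32$ and $x_k\le L$. Let $l_i$ be the Lagrange basis polynomials for the nodes $x_1,\dots,x_k$. They satisfy

$$|l_i(x_0)|\le|l_i(0)|=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2.$$

Define

$$\nu:=\frac14\Big(\delta_{x_0}-\sum_{i=1}^kl_i(x_0)\frac{x_0^2}{x_i^2}\,\delta_{x_i}\Big).$$

Its total variation is at most $1/2$, and

$$\int_{x\ne x_0}x\,|\nu|(dx)\le x_0^2/x_1\le x_0/32. \tag{9}$$

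Now $\Phi(z)$ equals $x_0^2/4$ times the interpolation error at $x_0$ of the function $x\mapsto e^{(z-1)x}$. The Hermite–Genocchi formula bounds a divided difference of order $k$ by the supremum of the $k$th derivative divided by $k!$. For $|z|=2$, the interpolation error is therefore at most

$$\frac{3^ke^{x_k}}{k!}\prod_{i=1}^kx_i\le(0.3\,e^{0.1})^k\le e^{-k}\le\zeta/\varrho.$$

Since $Nx_0^2\le\epsilon^2\min\{N,nr\}\le\epsilon^2n\varrho$, the right side of (7) is again at most $\epsilon^4u$. This proves claim 1.

For $C_0\ge2$, we have $r\ge\zeta$ and $r\ge\varrho/2$. Hence

$$Nx_0=\epsilon n\min\{b,\sqrt{br},1\}\asymp n\psi,\qquad Nx_0\ge\frac{\epsilon n\varrho}{2L}.$$

Also $n\varrho\ge ue^{4(L-1)}$ and $L\ge1+\frac14\log C_0$. We can therefore fix $C_0$ so that

$$Lu\le\min\{nr/20,\ Dx_0/640\}.$$

Set $w:=2Dx_0^2/x_1+10Lu$. Then $w\le25\epsilon^2nr+nr/2\le nr$. Apply (8) with $a=L$, together with (9). In the low block, $W\le w\le Dx_0/16+10Lu$. In the high block,

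$$W\ge Dx_0/8-10Lu\ge w+Dx_0/32.$$

In both blocks, the non-background intensity is at most $2Dx_0$. Each distribution has used three exceptional events, which proves claim 2. □

### C.2 Embedding in a diffusion model

Place two blocks and one additional site on the first coordinate axis of $\mathbb R^d$. Each pair in block $j\in\{0,1\}$ consists of the two points at distance $\ell_j$ from its center. Call each pair, and the additional site, a *cluster*. Place the cluster centers at mutual distance at least $\mathsf D$. The resulting set $S$ has at most $N$ points.

Write $\sigma=\sqrt{\lambda v_t}/a_t$. For a pair with center $o$ and half-width $\ell$, the Bayes denoiser under equal weights is the point of the axis with coordinate

$$o+\ell\tanh\big(\ell(y_1/a_t-o)/\sigma^2\big).$$

For the additional site, the denoiser is that site. Let $\widehat x(z)$ apply the denoiser of the cluster whose center is nearest to $y_1/a_t$. Our fixed score model is $s(z):=(a_t\widehat x(z)-y)/(\lambda v_t)$. Its residual is $\xi=\sqrt h\,(\widehat x-X_0)/\sigma$.

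Define

$$\chi(\gamma):=h\gamma^2\,\mathbb E\big(1-\tanh(\gamma^2+\gamma Z_1)\big)^2,\qquad \phi_G(\ell):=\mathbb E_{\mathsf T,\Lambda}\,\chi(\ell/\sigma).$$

Since $(1-\tanh y)^2\le2e^{-y}$,

$$0<\chi(\gamma)\le2h\gamma^2e^{-\gamma^2/2}\qquad(\gamma>0). \tag{10}$$

Let $\xi^\circ$ be the residual obtained by using the denoiser of the cluster that actually contains $X_0$. On block $j$, it has norm at most $2\sqrt h\,\ell_j/\sigma$.

**Lemma C.2 (Separated clusters).** *Let $G$ have compact support in $(0,\infty)$. Suppose that every pair is balanced or one-sided under $P_0$, and let $\alpha_j$ be the probability of the one-sided pairs in block $j$. As $\mathsf D\to\infty$, uniformly over such $P_0$,*

$$\mathbb E\|\xi-\xi^\circ\|^2\to0,\qquad R(G)-\alpha_0\phi_G(\ell_0)-\alpha_1\phi_G(\ell_1)\to0.$$

*Proof.* Let $I$ be the true cluster and $\widehat I$ the nearest one. The noise level $\sigma$ is bounded above and below. The event $I\ne\widehat I$ forces $|Z_1|\ge(\mathsf D/2-\max_j\ell_j)/\sigma$. Since the nearest center is no farther away than the true one, $\|\xi\|\le C(1+|Z_1|)$ with $C$ independent of $\mathsf D$ and $P_0$. This proves the first limit.

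Put $\vartheta(\mathsf Z,I):=\mathbb E[\xi^\circ\mid\mathsf Z,I]$, with value zero for clusters of probability zero. This bounded function vanishes on balanced pairs and on the additional site, and equals $\xi^\circ$ on one-sided pairs. Thus $\mathbb E\|\vartheta(\mathsf Z,I)\|^2=\sum_j\alpha_j\phi_G(\ell_j)$.

Since $\vartheta(\mathsf Z,\widehat I)$ is a function of $\mathsf Z$, the projection property of conditional expectation gives

$$\big\|\mathbb E[\xi\mid\mathsf Z]-\vartheta(\mathsf Z,I)\big\|_{L^2}\le\|\xi-\xi^\circ\|_{L^2}+\big\|\vartheta(\mathsf Z,\widehat I)-\vartheta(\mathsf Z,I)\big\|_{L^2}\to0.\qquad\square$$

The size condition in Assumption 3.2 holds because $|S|\le N$. For the tail condition, we use the following fact. If $\xi=\xi'+\xi''$ with $\|\xi'\|\le B/2$, then

$$\mathbb E\big[\|\xi\|^2\mathbf 1\{\|\xi\|>B\}\big]\le4\,\mathbb E\|\xi''\|^2. \tag{11}$$

### C.3 Proof of Theorem 3.5

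Constants may now have the dependence allowed in the theorem. Under hypothesis $i\in\{0,1\}$, draw block $i$ from the low distribution and the other block independently from the high distribution. Give the additional site a fixed intensity $W_\star\ge18Kn$, and let $P_0$ be the normalized intensity measure. Let $\mathcal P$ consist of the realizations, under either hypothesis, that satisfy claim 2 of Lemma C.1.

On $\mathcal P$, under hypothesis $i$,

$$\alpha_i\le\frac{nr}{W_\star},\qquad \alpha_{1-i}\le\frac{Cn(r+\psi)}{W_\star},\qquad \alpha_{1-i}-\alpha_i\ge\frac{cn\psi}{W_\star}. \tag{12}$$

Except with probability $e^{-10n}$, the Poisson counts contain at least $Kn$ points. A randomly ordered subsample of that size is then i.i.d. from $P_0$. Applying $\widehat\Pi$ to it and drawing an index gives a test between the two hypotheses. By Lemma C.1, one of its error probabilities is at least $\frac14e^{-u/2}$.

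Suppose that $G_i$ is the better law under hypothesis $i$, as we arrange below. Removing the exceptional events gives

$$\sup_{\mathcal P}\mathbb E\,\widehat\Pi(\text{the law with larger risk})\ge\tfrac14e^{-u/2}-7e^{-10u}\ge\tfrac18e^{-u/2}.$$

It remains to choose the geometry.

*Part (a).* For small $\varepsilon>0$, take

$$G_0=\delta_1,\qquad G_1=(1-\varepsilon)\delta_\varepsilon+\varepsilon\delta_{1/\varepsilon-1+\varepsilon},\qquad \ell_0=1,\qquad \ell_1=\sqrt\varepsilon.$$

Both laws have mean one. Put $g:=\phi_{\delta_1}(1)>0$. By (10), $\phi_{G_i}(\ell_j)\to g\,\mathbf 1\{i=j\}$ as $\varepsilon\to0$.

For fixed $(n,N,r,u)$, choose $\varepsilon$ small and then $\mathsf D$ large. By Lemma C.2, $R(G_i)$ is then as close to $g\alpha_i$ as we wish, uniformly on $\mathcal P$. With $W_\star=C'n$ and $C'$ large, (12) shows that the better law under hypothesis $i$ is $G_i$, that its risk is at most $r$, and that the gap is at least $c\psi$.

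For the tail condition, note that $\ell_j/\sqrt\Lambda\le1$ unless $j=0$ and $\Lambda=\varepsilon$. Outside that event, $\|\xi^\circ\|\le B/2$ for $B:=\max\{1,4a_\tau\sqrt{h/v_\tau}\}$. The event itself contributes at most $\phi_{\delta_1}(\varepsilon^{-1/2})$ to $\mathbb E\|\xi^\circ\|^2$, and this tends to zero. By (11) and Lemma C.2, the tail condition holds for small $\varepsilon$ and large $\mathsf D$.

*Part (b).* The function $f(v):=\phi_{\delta_1}(e^v)$ is positive and continuous, and by (10) it decays exponentially in both directions. Its Fourier transform is therefore real-analytic and nonzero at the origin, so it has isolated zeros. Moreover,

$$\phi_{G_0}(e^v)-\phi_{G_1}(e^v)=\int f\big(v-\tfrac12\log\lambda\big)\,(G_0-G_1)(d\lambda).$$

Since $G_0\ne G_1$, taking Fourier transforms shows that this continuous function is not identically zero. Its integral is zero, so it takes both signs. We can thus choose $\ell_0,\ell_1$ and $g>0$, depending only on the pair and the diffusion, such that $\phi_{G_0}-\phi_{G_1}$ equals $g$ at $\ell_0$ and $-g$ at $\ell_1$.

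By Lemma C.2, as $\mathsf D\to\infty$,

$$R(G_0)-R(G_1)=g(\alpha_0-\alpha_1)+o(1),\qquad R(G_i)\le C(\alpha_0+\alpha_1)+o(1).$$

Take $W_\star=C'n(1+\psi/r)$ with $C'$ large. By (12), for large $\mathsf D$ both risks are at most $r$. Under hypothesis $i$, the law $G_i$ is better by at least $c\psi/(1+\psi/r)\ge\frac c2\min\{r,\psi\}$.

Finally, $\xi^\circ$ is bounded by a constant that does not depend on $(n,N,r,u)$. Hence (11) gives the tail condition for large $\mathsf D$. □

### C.4 Proof of Theorem 3.6

Apply Lemma C.1 with $r=u=1$. For large $n$, we have $L\le1+\frac14\log(2\sqrt n)\le\log n$, so $b\ge1$ and $\psi\ge1$.

Use the laws of Theorem 3.5(a). Let block 1 be either low or high, and replace block 0 by a single one-sided pair of half-width $\ell_1$ and intensity $n$. Set $W_\star=C'n$, and let $\mathcal P_n$ consist of the realizations satisfying claim 2 of Lemma C.1.

For small $\varepsilon$ and large $\mathsf D$, the argument above gives $R(G_0)\le n^{-1/2}$ and Assumption 3.2 with $u=1$. Up to an arbitrarily small error, it also gives

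$$R(G_1)=\frac{g(n+W)}{C'n+n+W^{\rm tot}}=\frac g{C'}\Big(1+\frac Wn\Big)+O(C'^{-2}).$$

For a large constant $C'$, this proves claim 1. It also shows that the values of $R(G_1)$ for low and high blocks are separated by a positive constant.

By data processing, $1-\mathrm{TV}(Q_0,Q_1)\ge\frac12e^{-1/2}$. Threshold an estimator midway between the two ranges and repeat the reduction of Section C.3. For some member of $\mathcal P_n$, the estimator errs by at least half the separation with probability at least $\frac14e^{-1/2}-4e^{-10}>1/10$. This proves claim 2.

For claim 3, choose $u_n\to\infty$ with $N\sqrt{u_n}=o(n^{3/2})$. Assumption 3.2 remains valid with $u=u_n$. Apply Theorem 3.3(b) with $r=n^{-1/2}$, noting that $R_{u_n}=R(G_0)$ and that $B\ge1$ is fixed. Its radius satisfies

$$\psi\le\sqrt{u_n/n}+\sqrt{2N\sqrt{u_n}\,/\,n^{3/2}}\longrightarrow0.$$

The risk gap is bounded below, so $\sup_{\mathcal P_n}\mathbb E\,\Pi_n(\{G_1\})\le4e^{-u_n}$ for all large $n$. □
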